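# The Four-Pass Estimator for Linear Asset Pricing Models: A Corrected Rate Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The four-pass estimator of Kong (2023) is meant to recover a linear stochastic discount factor when some (proxy) factors are weak and others are omitted. We show that the main theorem about it, Theorem 4.1 of that paper, is false as stated: in a Gaussian model satisfying all of its hypotheses, no estimator is consistent. We give a short proof of a corrected theorem. The estimator and the rate are unchanged, but the center is different and the error is multiplied by the sample second moment of the factors. Both changes are necessary. The proof needs no expansion of estimated factors, loadings or common components. It also yields a modified estimator that is consistent with weak observed factors and omitted factors, and it shows that the associated HJN test can be size distorted.

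## 1 Introduction

Estimates of linear factor pricing models become unreliable when a factor is only weakly correlated with returns (Kleibergen (2009)), and more so when the errors contain omitted factors (Kleibergen and Zhan (2015)). Kong (2023) addresses both problems with a four-pass estimator $\tilde\theta_G$ of the coefficient $\theta_G$ of the stochastic discount factor. That estimator underlies the HJN specification test, which is based on the distance of Hansen and Jagannathan (1997). Kong's main result, Theorem 4.1, states that with $N$ assets, $T$ periods and $N/T$ convergent,

$$\sqrt{NT}\,D^{-1}(\tilde\theta_G-\theta_G)=O_p(1).\tag{1}$$

The diagonal matrix $D$, written $Q_{B_g,T}$ there, has entry $1$ for the constant and each strong factor, and $\sqrt T$ for each weak factor.

However, (1) is false, so this paper does not prove it as printed. We refute it in Theorem 2.1, and in Theorem 3.1 we prove

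$$\sqrt{NT}\,D^{-1}\hat Q(\tilde\theta_G-\theta^*)=O_p(1).\tag{2}$$

Here $\hat Q$ is the sample second moment of the constant and the demeaned factors. The center $\theta^*$ is the least squares estimate computed from returns without idiosyncratic noise. The matrix $\hat Q$ can be dropped when strong and weak factors are uncorrelated.

Several ingredients come from earlier work. The closest is Anatolyev and Mikusheva (2018), from whom we take the analysis of split-sample instruments under weak factors. They also identify the omitted-factor bias of the two-pass estimator and observe that risk premia cannot be estimated faster than $\sqrt T$. Ex-post parameters are due to Shanken (1992), and the rule for the number of factors to Giglio and Xiu (2021). Bai and Ng (2020) simplify principal component theory by means of matrix norms, and we use their way of bounding the noise matrix. Our projection bound is the argument of Davis and Kahan (1970). Giglio, Liao and Xiu (2021) use residual principal component loadings as cross-sectional controls. Liu, Yan and Wang (2026) use the sample orthogonality between residual factor scores and observed factors in another testing problem. Our lower bounds use Le Cam's two-point method (Tsybakov (2009), Chapter 2).

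The only previous argument for (1) that we know is Kong's Appendix C. Following Bai (2003), it expands the estimated factors, the loadings and the common components entry by entry, and then tracks these expansions through three cross-product matrices. We replace those expansions by one exact identity, equation (9), in which principal components enter only through a projection matrix. A first-order bound on that projection is enough. No rotation matrix appears, and six of Kong's nine auxiliary assumptions are not used.

Section 2 sets out the model and refutes (1). Section 3 states the corrected theorem and its consequences, and Section 4 concludes. Appendix B contains the complete proof of (2).

Throughout, $P_X$ is the orthogonal projection on the columns of $X$, $M_X=I-P_X$, and $\iota$ is the $N$-vector of ones. The norm $\|\cdot\|$ is the spectral norm, and order symbols for matrices refer to it. A statement involving an inverse includes the claim that the inverse exists with probability tending to one. As in Kong (2023), parameters may depend on $N$ and $T$.

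## 2 Models and Problems

### 2.1 Baseline model setting

Kong's model for gross returns is

$$r_t=c+\beta f_t+\gamma z_t+e_t,\qquad f_t=d_g(g_t-\mu_g)+v_t,\qquad c=\iota\lambda_0+\beta\lambda_f .$$

Only $r_t$ and the $K$ proxy factors $g_t$ are observed. The proxies have mean $\mu_g$ and variance $V_g>0$. The first $K_1$ of them are strong and the last $K_2$ are weak, so $D=\operatorname{diag}(I_{1+K_1},\sqrt T I_{K_2})$. Put

$$\beta_g=\beta d_g,\qquad B=(c,\beta_g),\qquad Q=\operatorname{diag}(1,V_g).$$

Collect the $k\ge0$ omitted factors in $w_t=(v_t',z_t')'$, with loadings $\Lambda=(\beta,\gamma)$. If the priced factors are observed, so that $v_t=0$, take $w_t=z_t$ and $\Lambda=\gamma$.

Let $G_t=(1,(g_t-\bar g)')'$, where $\bar g$ is the sample mean. The matrices $R,G,w,e$ have rows $r_t',G_t',w_t',e_t'$. The half samples are $\mathcal T_1=\{1,\dots,\lfloor T/2\rfloor\}$ and its complement $\mathcal T_2$. The full sample is $\mathcal T_0$, and $T_j=|\mathcal T_j|$.

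**Assumption 2.1.** Returns satisfy $r_t=c+\beta_g(g_t-\mu_g)+\Lambda w_t+e_t$, and $\iota=BQ\theta_G$ with $\theta_G$ bounded. We let $N\to\infty$ with $N=O(T)$. The matrices $N^{-1}DB'BD$ and $N^{-1}\Lambda'\Lambda$ have positive definite limits.

**Assumption 2.2.** The vectors $e_1,\dots,e_T$ and the path $(g_1,\dots,g_T)$ are mutually independent. For a constant $L$, we have $\mathbb Ee_t=0$, $\mathbb Ee_te_t'=\Omega$, $\|\Omega\|\le L$ and $\mathbb Ee_{it}^4\le L$. Moreover, $\|e'w\|=O_p(\sqrt{NT})$.

**Assumption 2.3.** Over each half sample, the sums of $g_t-\mu_g$, of $(g_t-\mu_g)(g_t-\mu_g)'-V_g$, of $w_t$ and of $w_tg_t'$ are $O_p(\sqrt T)$. The matrix $w'w/T$ converges in probability to a positive definite matrix. The matrix $w'G/\sqrt T$ has a centered, possibly degenerate, Gaussian limit.

These conditions come from Kong's Assumptions 2.1–2.3, C.1, C.4 and C.6, with two additions. One is the bound on $\theta_G$, which Kong's proof invokes explicitly. The other is the central limit theorem for the factors, Kong's Assumption B.1, which gives the half-sample bounds by stationarity. It is not listed in Theorem 4.1, but the proof there uses limits of sample moments that stationarity alone does not supply. We do not need Kong's Assumptions C.2, C.3, C.5 or C.7–C.9.

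Define

$$B_T=\big(c+\beta_g(\bar g-\mu_g),\ \beta_g\big),\qquad \phi_T=Q\theta_G-\theta_{G,1}\big(0,(\bar g-\mu_g)'\big)',$$

where $\theta_{G,1}$ is the first coordinate of $\theta_G$. Then

$$R=GB_T'+w\Lambda'+e,\qquad \iota=B_T\phi_T.\tag{3}$$

With $\hat Q=G'G/T$, the *ex-post coefficient* is

$$\theta_T=\hat Q^{-1}\phi_T=\theta_G+O_p(T^{-1/2}).$$

Kong's proof centers the estimator at this random vector and passes to $\theta_G$ only in its last step.

### 2.2 Problems with the stated rate

All our examples use $N=T$ and

$$\beta=(-1,1,-1,1,\dots)',\qquad \gamma=(0,0,2,2,0,0,2,2,\dots)'.$$

After division by $\sqrt N$, the vectors $\iota$, $\beta$ and $\gamma-\iota$ are asymptotically orthonormal. The $e_{it}$ are independent centered normal variables, with variance $1$ for odd $i$ and $2$ for even $i$. Unless stated otherwise, $g_t,v_t,z_t$ are i.i.d. standard normal, independent of each other and of $e$.

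**Example 2.1** (one proxy factor). Let

$$r_t=\iota+\beta(d\lambda_g+dg_t+v_t)+e_t,$$

so that $\theta_G=(1,-\lambda_g)'$. The proxy is strong if $d=1$ and weak if $d=T^{-1/2}$.

**Example 2.2** (two observed factors). Let $r_t=\iota+\beta_g(\lambda_g+g_t)+e_t$ with $\beta_g=(\beta,\gamma/\sqrt T)$. Here $g_t$ is i.i.d. centered bivariate normal with correlation $1/2$.

At the parameter values used below, both examples satisfy Assumptions 2.1–2.3. Example 2.1 also satisfies every hypothesis of Kong's Theorem 4.1. Its loadings are bounded, and $N^{-1}(c,\beta)'(c,\beta)\to I_2$. The remaining hypotheses are moment bounds and limit theorems for sums of products of independent normal variables.

**Theorem 2.1.** *No estimator $\hat\theta$ has any of the following properties.*

(i) *In Example 2.1 with $d=1$: $\hat\theta-\theta_G=o_p(T^{-1/2})$ both at $\lambda_g=0$ and at $\lambda_g=T^{-1/2}$.*

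(ii) *In Example 2.1 with $d=T^{-1/2}$: $\hat\theta-\theta_G=o_p(1)$ both at $\lambda_g=0$ and at $\lambda_g=1$.*

(iii) *In Example 2.2: the strong-factor coordinate of $\hat\theta-\theta_T$ is $o_p(T^{-1/2})$ both at $\lambda_g=0$ and at $\lambda_g=(0,T^{-1/2})'$.*

*Parts (i) and (ii) also hold with $\theta_T$ in place of $\theta_G$.*

Proof: See Appendix A.

Statement (1) would give an error of $O_p(T^{-1})$ in (i) and $O_p(T^{-1/2})$ in (ii). It is therefore false, however the estimator is defined. Inserting $\hat Q$ or centering at $\theta_T$ does not rescue it in these two cases.

## 3 Estimation and testing with large N

### 3.1 Four-pass estimator

In matrix form, Kong's estimator is computed as follows.

**Step (1):** Form the OLS residuals $\hat U=M_GR$.

**Step (2):** Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $\hat U'\hat U/(NT)$. Let $\hat k+1$ minimize $\ell_j+j\psi$ over $1\le j\le k_{\max}$. Here $k_{\max}>k$ is fixed, $\psi\to0$ and $\psi/(N^{-1/2}+T^{-1/2})\to\infty$. Let $\hat P$ project on the leading $\hat k$ eigenvectors, and put $\hat M=I-\hat P$. The estimated common component is $\hat U\hat P$.

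**Step (3):** With $\hat u_t'$ the $t$-th row of $\hat U$, put

$$\tilde q^{(j)}=T_j^{-1}\sum_{t\in\mathcal T_j}(r_t-\hat P\hat u_t)G_t',\qquad j=1,2.$$

**Step (4):** Regress $\iota$ on each $\tilde q^{(j)}$ with the other as instrument, and average. Both regressions are exactly identified, so

$$\tilde\theta_G=\frac12\sum_{j=1}^2\big(\tilde q^{(3-j)\prime}\tilde q^{(j)}\big)^{-1}\tilde q^{(3-j)\prime}\iota .$$

The correct center is obtained by regressing $\iota$ on the noise-free moment matrix:

$$q^*=\frac1T\sum_{t=1}^T(r_t-e_t)G_t',\qquad \theta^*=(q^{*\prime}q^*)^{-1}q^{*\prime}\iota .$$

**Theorem 3.1.** *Under Assumptions 2.1–2.3,*

$$\sqrt{NT}\,D^{-1}\hat Q(\tilde\theta_G-\theta^*)=O_p(1).$$

Proof: See Appendix B.

**Corollary 3.1.1.** *Under the same assumptions:*

(i) *If strong and weak factors are uncorrelated, or one of the two groups is empty, then $\sqrt{NT}\,D^{-1}(\tilde\theta_G-\theta^*)=O_p(1)$.*

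(ii) *If $k=0$, then $\theta^*=\theta_T$. In general, $\sqrt T\,D^{-1}\hat Q(\theta^*-\theta_T)=O_p(1)$.*

(iii) *If $K_2=0$, then $\tilde\theta_G-\theta_G=O_p(T^{-1/2})$. If $k=0$, then $\tilde\theta_G-\theta_G=O_p(N^{-1/2})$.*

Proof: See Appendix C.

Part (i) is statement (1) with only the center changed. In Example 2.2 we have $\theta^*=\theta_T$, so Theorem 2.1(iii) shows that $\hat Q$ cannot be dropped in general. Part (iii) gives the $\min\{\sqrt N,\sqrt T\}$-consistency announced by Kong whenever weak factors or omitted factors are absent.

When both are present, the difficulty is that $\hat U'G=0$. The correction in Step (3) sums to zero over the full sample, so it cannot remove the term $\Lambda w'G/T$. That term is as large as the weak loadings. It is lost in part (6) of the proof of Kong's Theorem C.3, where $\sqrt{T/N}\,\Lambda'(\hat u_t-\Lambda w_t-e_t)$ is treated as $O_p(1)$ although it is generally of order $\sqrt N$.

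**Example 3.1** (one observed weak factor and one omitted factor). Let $r_t=\iota+\beta g_t/\sqrt T+\gamma z_t+e_t$, so that $\theta_G=(1,0)'$. Appendix C shows that

$$\tilde\theta_{G,2}\to_d-\frac{\zeta_0\zeta_1}{1+\zeta_1^2},$$

where $\zeta_0,\zeta_1$ are independent standard normal variables. The four-pass estimator is thus inconsistent.

### 3.2 Projected four-pass estimator

The failure in Example 3.1 can be repaired. Let $\check\theta_G$ be the estimator obtained by using $\hat M\tilde q^{(j)}$ in place of $\tilde q^{(j)}$ in Step (4). This controls for the estimated omitted loadings, as Anatolyev and Mikusheva (2018) do with split-sample proxies.

**Theorem 3.2.** *Suppose that Assumptions 2.1–2.3 hold and that $N^{-1}(BD,\Lambda)'(BD,\Lambda)$ has a positive definite limit. Then*

$$\sqrt{NT}\,D^{-1}\hat Q(\check\theta_G-\theta_T)=O_p(1).$$

*In particular, $\check\theta_G-\theta_G=O_p(N^{-1/2})$.*

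Proof: See Appendix C.

When the priced factors are observed, the additional condition is exactly Kong's Assumption 2.3(ii). Theorem 3.2 then gives the intended robustness to weak and omitted factors together. With imperfect proxies the condition fails, and Theorem 2.1(ii) shows that no estimator can be consistent in general.

### 3.3 HJN specification test

Kong's Theorem 4.2 deduces from (1) that the HJN test has limiting rejection probability $\alpha$. Take the first asset as the only testing portfolio, and let $\tilde e_t=1-r_{1t}G_t'\tilde\theta_G$. With Kong's suggested variance estimator, the test rejects when

$$\Big(T^{-1/2}\sum_t\tilde e_t\Big)^2>\chi^2_{1,1-\alpha}\cdot T^{-1}\sum_t\tilde e_t^{\,2},$$

where $\chi^2_{1,1-\alpha}$ is the $1-\alpha$ quantile of $\chi_1^2$.

**Theorem 3.3.** *In the correctly specified model $r_t=\iota+\beta(g_t+v_t)+a\gamma z_t+e_t$ with $a>0$, the rejection probability converges to*

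$$\mathbb P\{(1+a^2)\chi^2_1>3\chi^2_{1,1-\alpha}\}.$$

Proof: See Appendix C.

This model satisfies Kong's hypotheses for the same reasons as Example 2.1. The limit equals $\alpha$ only when $a^2=2$, and it tends to one as $a$ grows.

## 4 Conclusions

Kong's rate theorem does not hold around the true coefficient. It holds around the noise-free least squares coefficient, with the error multiplied by $\hat Q$, and this follows from one identity and elementary norm bounds. The four-pass estimator removes the effect of idiosyncratic noise but keeps the omitted-factor bias. Projecting out the estimated loadings removes that bias when the priced factors are observed. We have not constructed a replacement for the HJN test, and our results do not concern Kong's fixed-$N$ HJS test.

## Appendix A. Proof related to Section 2

*Proof of Theorem 2.1.* Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data at $\lambda_g=0$ and at the second value, $\lambda_g=h$. The path of $g_t$ has the same law under both. Given that path, the $r_t$ are independent normal vectors with variance $\Sigma=\Lambda\Lambda'+\Omega$, and their means under the two laws differ by $\beta_gh$. Hence

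$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2=\exp(\kappa),\qquad \kappa=Th'\beta_g'\Sigma^{-1}\beta_gh .$$

In (i) and (ii), $\kappa=\beta'(\beta\beta'+\Omega)^{-1}\beta\le1$. In (iii), $\kappa\le\|\gamma\|^2/T=O(1)$.

By the Cauchy–Schwarz inequality, $\mathbb P_1(A)^2\le\exp(\kappa)\,\mathbb P_0(A)$ for every event $A$. So an $o_p$ statement under $\mathbb P_0$ also holds under $\mathbb P_1$. The targets are functions of the observed $g_t$. An estimator with the stated accuracy under both laws would therefore force the two targets to agree to that accuracy under $\mathbb P_1$.

In (i) and (ii), the two values of $\theta_G$ differ by $h$ in the second coordinate. In all three cases, the two values of $\theta_T$ differ by $\hat Q^{-1}(0,h')'$, and $\hat Q\to_pQ$. In (iii), the strong-factor coordinate of this difference has exact order $T^{-1/2}$, because $V_g^{-1}$ is not diagonal. Each case gives a contradiction. ∎

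## Appendix B. Convergence of the θ estimator

Assumptions 2.1–2.3 are in force. For $j=0,1,2$, let $G^{(j)}$ be $G$ with the rows outside $\mathcal T_j$ set to zero. Define

$$\hat Q_j=G^{(j)\prime}G^{(j)}/T_j,\qquad C_j=G^{(j)}\big(G^{(j)\prime}G^{(j)}\big)^{-1},\qquad F=N^{-1/2}(BD,\Lambda).$$

The matrix $F$ is nonrandom and bounded. By construction, $G'C_j=I$ and $M_GC_j=C_j-C_0$. Assumption 2.3 gives

$$\hat Q_j=Q+O_p(T^{-1/2}),\qquad C_j=O_p(T^{-1/2}),\qquad w'C_j=O_p(T^{-1/2}).\tag{4}$$

We use two standard matrix facts (Golub and Van Loan (2013)). Weyl's inequality says that adding $E$ to a matrix moves each singular value by at most $\|E\|$. Orthogonal projections $P_1,P_2$ of equal rank satisfy $\|P_1-P_2\|=\|(I-P_1)P_2\|$.

### Step (1): the noise

**Lemma B.1.** *For $j=0,1,2$,*

$$e'C_j=O_p(\sqrt{N/T}),\qquad F'e'C_j=O_p(T^{-1/2}).$$

*Moreover, $C_1'ee'C_2=O_p(\sqrt N/T)$ and $\|e\|^2=O_p(T\sqrt N)$.*

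*Proof.* Condition on the path of $g_t$, which fixes the $C_j$. For a fixed $x\in\mathbb R^T$, the vector $e'x$ has mean zero and variance $\|x\|^2\Omega$. Thus

$$\mathbb E\|e'x\|^2\le LN\|x\|^2,\qquad \mathbb E\|F'e'x\|^2\le L\operatorname{tr}(F'F)\|x\|^2.$$

If $x$ and $y$ have disjoint supports, then $e'x$ and $e'y$ are independent, so

$$\mathbb E(x'ee'y)^2=\|x\|^2\|y\|^2\operatorname{tr}\Omega^2\le L^2N\|x\|^2\|y\|^2 .$$

Apply these bounds to the columns of the $C_j$, and use Markov's inequality and (4). For the last claim,

$$\mathbb E\|e\|^4\le\sum_{s,t}\mathbb E(e_s'e_t)^2\le LTN^2+L^2T^2N=O(T^2N).\qquad∎$$

### Step (2): the estimated projection

**Lemma B.2.** *We have $\mathbb P(\hat k=k)\to1$ and $\hat P-P_\Lambda=O_p(N^{-1/2})$. Moreover, for $j=0,1,2$,*

$$\hat M\Lambda w'C_j=O_p(T^{-1/2}),\qquad \hat Pe'C_j=O_p(T^{-1/2}).\tag{5}$$

*Proof.* By (3), $\hat U=\hat w\Lambda'+M_Ge$, where $\hat w=w-C_0G'w$. Since $G'w=O_p(\sqrt T)$, we have $\hat w-w=O_p(1)$. So $\hat w'\hat w/T$ has a positive definite limit. Assumption 2.2 and Lemma B.1 give $e'\hat w=O_p(\sqrt{NT})$.

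Weyl's inequality now shows that

$$\ell_{k+1}\le\|e\|^2/(NT)=O_p(N^{-1/2})=o_p(\psi),$$

and, if $k\ge1$, that $\ell_k$ exceeds a positive constant with probability tending to one. The criterion $\ell_j+j\psi$ equals $(k+1+o_p(1))\psi$ at $j=k+1$. It is at least $\ell_k$ for $j\le k$, and at least $(k+2)\psi$ for $j\ge k+2$. Hence $\mathbb P(\hat k=k)\to1$. If $k=0$, this proves the lemma.

For $k\ge1$, let $Y$ contain the leading $k$ orthonormal eigenvectors, so that

$$\hat U'\hat UY=NT\,Y\operatorname{diag}(\ell_1,\dots,\ell_k).$$

Multiply by $M_\Lambda$, and use $M_\Lambda\hat U'\hat U=M_\Lambda(e'\hat w\Lambda'+e'M_Ge)$. On the event $\hat k=k$,

$$\|\hat P-P_\Lambda\|=\|M_\Lambda Y\|\le\frac{\|e'\hat w\|\,\|\Lambda\|+\|e\|^2}{NT\ell_k}=O_p(N^{-1/2}).$$

It follows that $\hat M\Lambda=(P_\Lambda-\hat P)\Lambda=O_p(1)$. With (4), this gives the first bound in (5). For the second, write

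$$\hat Pe'C_j=P_\Lambda e'C_j+(\hat P-P_\Lambda)e'C_j .$$

Both terms are $O_p(T^{-1/2})$ by Lemma B.1, since $N^{-1/2}\Lambda$ is a block of $F$. ∎

### Step (3): the split-sample regression

**Lemma B.3.** *Let $y$ be a random $N$-vector, and let $H,X_1,X_2$ be random $N\times(K+1)$ matrices. Put*

$$Z=HD/\sqrt N,\qquad \phi^*=(H'H)^{-1}H'y,\qquad \rho=\sqrt{T/N}\,(y-H\phi^*).$$

*Suppose that*

(a) *$X_j=H+e'C_j+O_p(T^{-1/2})$ for $j=1,2$;*

(b) *$(Z,\rho)=F\cdot O_p(1)+O_p(N^{-1/2})$;*

(c) *$(Z'Z)^{-1}$ and $\phi^*$ are $O_p(1)$.*

*Let $\hat\phi_j=(X_{3-j}'X_j)^{-1}X_{3-j}'y$ and $\hat\theta=\frac12\sum_{j=1}^2\hat Q_j^{-1}\hat\phi_j$. Then*

$$\sqrt{NT}\,D^{-1}(\hat Q\hat\theta-\phi^*)=O_p(1).$$

*Proof.* Put $n_j=\sqrt{T/N}\,(X_j-H)$. By (a), $n_j=\sqrt{T/N}\,e'C_j+O_p(N^{-1/2})$. Lemma B.1 and (b) then give

$$n_j=O_p(1),\qquad n_1'n_2=O_p(N^{-1/2}),\qquad (Z,\rho)'n_j=O_p(N^{-1/2}).\tag{6}$$

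Let $\Delta=D/\sqrt T$, so $\|\Delta\|\le1$, and let $Z_j=X_jD/\sqrt N=Z+n_j\Delta$. With $l=3-j$,

$$\sqrt T\,D^{-1}(\hat\phi_j-\phi^*)=(Z_l'Z_j)^{-1}Z_l'(\rho-n_j\phi^*).$$

By (6), $Z_l'Z_j=Z'Z+O_p(N^{-1/2})$, whose inverse is $O_p(1)$ by (c). Since $Z'\rho=0$, (6) also gives $Z_l'(\rho-n_j\phi^*)=O_p(N^{-1/2})$. Therefore

$$\sqrt{NT}\,D^{-1}(\hat\phi_j-\phi^*)=O_p(1).\tag{7}$$

It remains to average. Let $S_j=\hat Q_j\hat Q^{-1}-I=O_p(T^{-1/2})$, so that

$$\hat Q\hat Q_j^{-1}=I-S_j+O_p(T^{-1}).$$

Since $T_1S_1+T_2S_2=0$ and $|T_1-T_2|\le1$, we have $S_1+S_2=O_p(T^{-3/2})$. Hence

$$\hat Q\hat\theta-\phi^*=\frac12\sum_{j=1}^2\hat Q\hat Q_j^{-1}(\hat\phi_j-\phi^*)+O_p(T^{-1}).$$

Finally, $D^{-1}\hat Q\hat Q_j^{-1}D=O_p(1)$, because $\|D^{-1}\|\le1$ and $\|D\|\le\sqrt T$. The claim follows from (7) and $N=O(T)$. ∎

### Step (4): proof of Theorem 3.1

Let $\Xi=\sqrt T\,w'C_0$, which has a centered Gaussian limit $\Xi_\infty$ by Assumption 2.3. We apply Lemma B.3 with $y=\iota$ and

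$$H=q^*\hat Q^{-1}=B_T+\Lambda\Xi/\sqrt T,\qquad X_j=\tilde q^{(j)}\hat Q_j^{-1}=(R-\hat U\hat P)'C_j.\tag{8}$$

With these choices, $\hat\theta=\tilde\theta_G$ and $\phi^*=\hat Q\theta^*$. It suffices to check (a)–(c).

*Condition (a).* By (3) and the identities $G'C_j=I$ and $M_GC_j=C_j-C_0$,

$$R'C_j=H+\Lambda w'(C_j-C_0)+e'C_j,\qquad \hat U'C_j=(\Lambda w'+e')(C_j-C_0).$$

Subtracting $\hat P$ times the second equation from the first gives the exact identity

$$X_j=H+e'C_j+(\hat M\Lambda w'-\hat Pe')(C_j-C_0).\tag{9}$$

The last term is $O_p(T^{-1/2})$ by (5).

*Conditions (b) and (c).* The matrices $B_T$ and $B$ differ only in the first column, by $\beta_g(\bar g-\mu_g)$. So $B_TD=BD(I+O_p(T^{-1/2}))$, and

$$Z=F\begin{pmatrix}I+O_p(T^{-1/2})\\ \Xi\Delta\end{pmatrix}.\tag{10}$$

Every subsequence has a further subsequence along which $F'F$ converges to some $\Gamma$. Along it, $\det Z'Z\to_d\pi(\Xi_\infty)$, where

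$$\pi(x)=\det\big\{(I,\Delta_\infty x')\,\Gamma\,(I,\Delta_\infty x')'\big\},\qquad \Delta_\infty=\lim\Delta .$$

This is a polynomial in $x$, and $\pi(0)>0$ by Assumption 2.1. A centered Gaussian matrix either vanishes or has a density on a linear subspace. The restriction of $\pi$ to that subspace is a nonzero polynomial, so $\pi(\Xi_\infty)\ne0$ almost surely. Thus $1/\det Z'Z=O_p(1)$. Since $Z=O_p(1)$, we obtain $(Z'Z)^{-1}=O_p(1)$.

Put $s=N^{-1/2}\Lambda\Xi\phi_T=F\cdot O_p(1)$. By (3) and (8), $\sqrt{T/N}\,(\iota-H\phi_T)=-s$. Regressing both sides on $Z$ gives

$$\sqrt T\,D^{-1}(\phi^*-\phi_T)=-(Z'Z)^{-1}Z's,\qquad \rho=-s+Z(Z'Z)^{-1}Z's.\tag{11}$$

Hence $\phi^*=O_p(1)$ and, by (10), $(Z,\rho)=F\cdot O_p(1)$. This verifies (b) and (c). ∎

## Appendix C. Remaining proofs related to Section 3

*Proof of Corollary 3.1.1.* In (i), $Q$ commutes with $D$. So (4) gives $D^{-1}\hat Q^{-1}D=O_p(1)$, and Theorem 3.1 applies. Part (ii) is the first equation of (11), in which $s=0$ if $k=0$. Part (iii) follows from (ii), Theorem 3.1 and $\theta_T-\theta_G=O_p(T^{-1/2})$. ∎

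*Proof for Example 3.1.* Here $\Xi\to_d(\zeta_0,\zeta_1)$, $\phi_T\to_p(1,0)'$ and $\hat Q\to_pI$. Write $\Xi=(\xi_0,\xi_1)$. Up to $o_p(1)$ terms,

$$Z=N^{-1/2}(\iota,\ \beta+\gamma\xi_1),\qquad s=N^{-1/2}\gamma\xi_0 .$$

Partialling out $\iota$ replaces $\gamma$ by $\gamma-\iota$ asymptotically. The second coordinate of $(Z'Z)^{-1}Z's$ is therefore $\xi_0\xi_1/(1+\xi_1^2)+o_p(1)$. Apply (11) and Theorem 3.1. ∎

*Proof of Theorem 3.2.* The instruments lie in the range of $\hat M$, so replacing $\iota$ by $\hat M\iota$ does not change the estimator. Apply Lemma B.3 with

$$y=\hat M\iota,\qquad H=\hat MB_T,\qquad X_j=\hat M\tilde q^{(j)}\hat Q_j^{-1}=\hat MR'C_j .$$

By (3), $y=H\phi_T$, so $\phi^*=\phi_T$ and $\rho=0$. Also by (3),

$$X_j=H+e'C_j+(\hat M\Lambda w'-\hat Pe')C_j,$$

so (a) follows from (5). Lemma B.2 gives

$$Z=N^{-1/2}M_\Lambda BD+O_p(N^{-1/2}).$$

The leading term is $F$ times a bounded matrix, which proves (b). Its Gram matrix is a Schur complement of $F'F$ and so has a positive definite limit, which proves (c). ∎

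*Proof of Theorem 3.3.* Here $D=I$, $\theta_G=(1,0)'$ and $\Lambda=(\beta,a\gamma)$. By Corollary 3.1.1, $\tilde\theta_G\to_p\theta_G$, and hence

$$T^{-1}\sum_t\tilde e_t^{\,2}\to_p\operatorname{Var}(r_{1t})=3 .$$

Use the notation of Step (4) of Appendix B. We have $R'G/T=(H+e'C_0)\hat Q$, and Theorem 3.1 gives $\hat Q\tilde\theta_G=\phi^*+O_p(T^{-1})$. By (11), $\sqrt T(\iota-H\phi^*)=-M_H\Lambda\Xi\phi_T$. Writing $\bar e_1$ for the sample mean of $e_{1t}$, we obtain

$$T^{-1/2}\sum_t\tilde e_t=-(M_H\Lambda\Xi\phi_T)_1-\sqrt T\,\bar e_1+o_p(1).$$

The first row of $\Lambda$ is $(-1,0)$, and the first row of $H$ tends to $(1,-1)$. Moreover,

$$(H'H)^{-1}H'\Lambda\to_p\begin{pmatrix}0&a\\1&0\end{pmatrix}.$$

So the first row of $M_H\Lambda$ tends to $(0,-a)$. Since $\Xi\phi_T=\sqrt T(\bar v,\bar z)'+o_p(1)$,

$$T^{-1/2}\sum_t\tilde e_t=\sqrt T(a\bar z-\bar e_1)+o_p(1)\to_dN(0,1+a^2).$$

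The stated limit follows. ∎
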